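# The random surfer as a near-optimal scheduler for distributed PageRank computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matching Pursuit algorithm of Dai and Freris computes PageRank by updating uniformly sampled pages. We ask in which order the $N$ pages ought to be updated, and find an answer in the random surfer who defines PageRank. Updating each page that the surfer visits gives: 1) an exponential rate valid for all graphs, which lowers the worst-case number of updates from order $N^2$ to order $N$; 2) a better guaranteed rate than the one-step rate of any independent sampling law, or of the centralized best matching rule; 3) a residual halving time within a constant factor of the best possible order, on every graph. An appendix improves the rate of the competing push algorithm on every graph whose PageRank is not uniform.

## I. Problem Statement

PageRank [1] scores a webpage by how often it is visited by a surfer who usually follows a random link and occasionally jumps to a random page.

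Consider $N$ pages. Page $k$ links to a set $\mathcal N_k$ of $N_k\ge1$ other pages (for self-links, see Remark 2). Let $A_{jk}=1/N_k$ if $j\in\mathcal N_k$, and $A_{jk}=0$ otherwise. Fix $\alpha\in(0,1)$ and put
$$\beta=1-\alpha,\qquad B=I-\alpha A,\qquad y=\beta\mathbf 1 .$$

**Definition 1 (Scaled PageRank).** The scaled PageRank vector is $x^*=B^{-1}y$. Its entries are at least $\beta$ and sum to $N$.

Dai and Freris [2] apply Matching Pursuit (MP) [3] to the columns of $B$. Each page stores one entry of an estimate $x_t$ and one entry of the residual $r_t=y-Bx_t$. Initially $x_0=0$ and $r_0=y$. An update of page $k$ involves only that page and its outgoing neighbours:
$$\delta_t=\frac{B(:,k)^Tr_t}{\|B(:,k)\|^2},\qquad x_{t+1}=x_t+\delta_te_k,\qquad r_{t+1}=r_t-\delta_tB(:,k).\tag{1}$$

**Definition 2 (Order).** An order is a sequence $k_0,k_1,\dots$ of pages to which (1) is applied. It may be random, or chosen with full knowledge of the graph and of $x^*$.

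Classical MP selects the best matching column, which takes a global search. In [2] the search is replaced by uniform sampling. The resulting rate depends on a singular value that is not estimated there, and non-uniform sampling is left open.

For general systems, the best law for independent sampling is given by a semidefinite program [4], [5]. The guarantee of the best matching rule dominates that of every such law [6], [7]. Sampling along a Markov chain has also been analysed, with bounds that deteriorate with the mixing time [8]. These results suggest that a random walk should be a poor order.

For PageRank itself, Suzuki and Ishii [9] use a different update, the push; see [10] for related bounds. With uniform sampling it reduces the mean error by a factor $e$ in about $N/\beta$ updates. They suggest that favouring pages of large value may help, and prove convergence for non-uniform laws.

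We let the surfer carry out the updates (1). Write
$$d=\max_kN_k,\qquad \mu=1+\alpha^2/d>1 .$$
The main findings are:

1. The mean squared residual decays like $(1-\mu\beta^2/N)^t$ or faster, on every graph. Uniform sampling can need order $N^2/\beta^2$ updates to halve the error.
2. The optimal independent law has a closed form, and its one-step rate equals that of best matching. This common rate is at most $\beta^2/(\mu N)$, which is below the surfer's.
3. No order halves the residual in fewer than $\mu N/(3\beta^2)$ updates.
4. On a fixed strongly connected graph with $\alpha\to1$, the surfer's true decay exponent is $(2+o(1))\beta^2/N$. This strictly exceeds the exponent of every independent law, and no order achieves twice as much.

Item 3 shows that no reordering of (1) can match the dependence of the push on $\beta$. The Appendix therefore takes up the same question for the push.

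## II. The proposed algorithm

We write $\|\cdot\|$ for the $l_2$ norm, $e_k$ for the $k$-th unit vector, and $r_{t,k}$ for the $k$-th entry of $r_t$. Let
$$\ell_k=\|B(:,k)\|,\qquad b_k=B(:,k)/\ell_k,\qquad P_k=b_kb_k^T,\qquad \hat B=[b_1,\dots,b_N].$$
Then $\ell_k^2=1+\alpha^2/N_k\in[\mu,2]$. Also $\mathbf 1^TB=\beta\mathbf 1^T$, and $B^{-1}=\sum_{j\ge0}\alpha^jA^j$ is entrywise nonnegative.

### A. Problem reformulation

An update of page $k$ is the projection $r_{t+1}=(I-P_k)r_t$. It satisfies
$$\|r_{t+1}\|^2=\|r_t\|^2-\ell_k^2\delta_t^2,\qquad r_{t+1,k}=r_{t,k}-\delta_t,\qquad \mathbf 1^Tr_{t+1}=\mathbf 1^Tr_t-\beta\delta_t.\tag{2}$$
The orthogonality $B(:,k)^Tr_{t+1}=0$ can be written as a mean value property:
$$r_{t+1,k}=\frac{\alpha}{N_k}\sum_{j\in\mathcal N_k}r_{t+1,j}.\tag{3}$$

Suppose a surfer leaves page $k$ immediately after its update, and count a jump as finding the value zero. By (3), the residual that the surfer finds next equals, on average, the one left behind. The updates along a walk must therefore account for the entire residual at its starting page. By (2), each of them lowers $\|r\|^2$.

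### B. The algorithmic description

**Algorithm 1: Surfer-driven Matching Pursuit**

*Initialization:* Set $x_0=0$ and $r_0=y$, and choose any page $k_0$.

*Iterations:* For $t=0,\dots,T-1$:

- Apply (1) to page $k_t$.
- With probability $\alpha$, draw $k_{t+1}$ uniformly from $\mathcal N_{k_t}$. Otherwise draw it uniformly from all pages.

*Return:* $x_T$.

**Remark 1.** As a map on $r$, update (1) is a residual-gradient step in the sense of Baird [11]. Telescoping one-step errors along a trajectory is a familiar device in reinforcement learning; see, e.g., [12]. Here (3) makes the telescoping exact even though the walk itself keeps changing $r$.

### C. Convergence analysis

Let $\mathbb E_t$ denote expectation given $k_0,\dots,k_t$. These pages determine $r_{t+1}$. We use a Lyapunov function that depends on the surfer's position:
$$V_t=\|r_t\|^2-\mu\beta\,r_{t,k_t}^2 .$$
Put $s=r_{t+1,k_t}$ and $q=1-\mu\beta^2/N\in(0,1)$.

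By (3), the average of $r_{t+1}$ over $\mathcal N_{k_t}$ is $s/\alpha$. Jensen's inequality gives
$$\mathbb E_t\,r_{t+1,k_{t+1}}^2\ge \frac{s^2}{\alpha}+\frac\beta N\|r_{t+1}\|^2 .$$
Consequently,
$$\mathbb E_tV_{t+1}\le q\|r_{t+1}\|^2-\frac{\mu\beta}{\alpha}s^2\le q\Big(\|r_{t+1}\|^2-\frac{\mu\beta}{\alpha}s^2\Big).$$

Since $\alpha+\beta=1$, Cauchy–Schwarz gives $r_{t,k_t}^2=(s+\delta_t)^2\le s^2/\alpha+\delta_t^2/\beta$. With (2), this yields
$$V_t\ge\|r_{t+1}\|^2+(\ell_{k_t}^2-\mu)\delta_t^2-\frac{\mu\beta}{\alpha}s^2\ge\|r_{t+1}\|^2-\frac{\mu\beta}{\alpha}s^2 .$$
Combining the last two displays,
$$\mathbb E_tV_{t+1}\le qV_t.\tag{4}$$

**Proposition 1.** On every graph, Algorithm 1 satisfies, for all $t\ge0$,
$$\frac{\mathbb E\|x_t-x^*\|_1^2}{N^2}\le\frac1N\,\mathbb E\sum_k\frac{(x_{t,k}-x_k^*)^2}{x_k^*}\le\frac{\mathbb E\|r_t\|^2}{\|r_0\|^2}\le\frac1{1-\mu\beta}\Big(1-\frac{\mu\beta^2}{N}\Big)^t .$$
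Here $1-\mu\beta\ge 3\alpha/4$.

*Proof.* We have $1-\mu\beta\ge\alpha(1-\alpha+\alpha^2)\ge3\alpha/4$. Since $(1-\mu\beta)\|r_t\|^2\le V_t\le\|r_t\|^2$, iterating (4) proves the last inequality.

The matrix $G=\beta B^{-1}$ is column stochastic, with $G\mathbf 1=x^*$ and $x^*-x_t=Gr_t/\beta$. By Cauchy–Schwarz,
$$(Gr_t)_k^2\le x_k^*\sum_jG_{kj}r_{t,j}^2 .$$
Dividing by $x_k^*$, summing over $k$ and using $\|r_0\|^2=\beta^2N$ proves the middle inequality. The first is Cauchy–Schwarz with $\sum_kx_k^*=N$. ∎

**Remark 2.** With self-links, (3) still holds and $r_{t,k_t}=s+B_{k_tk_t}\delta_t$, where $0<B_{kk}\le\ell_k$. The same proof gives Proposition 1 with $\mu=1$.

### D. Comparison with other orders

The one-step rates of independent sampling from a law $p$, and of best matching, are
$$\gamma(p)=\min_{\|r\|=1}\sum_kp_k(b_k^Tr)^2,\qquad \gamma_{\rm BM}=\min_{\|r\|=1}\max_k(b_k^Tr)^2 .$$
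Each gives the standard guarantee $\mathbb E\|r_t\|^2\le(1-\gamma)^t\|r_0\|^2$ [3]–[7]. Maximizing $\gamma(p)$ is the semidefinite program of [4]. For PageRank it has an explicit solution.

**Proposition 2.** Let $v=B^{-T}(\ell_1,\dots,\ell_N)^T$ and $p_k^*=\ell_k(B^{-1}v)_k/\|v\|^2$. Then $p^*$ is a probability vector, and
$$\max_p\gamma(p)=\gamma(p^*)=\gamma_{\rm BM}=\frac1{\|v\|^2}\le\frac{\beta^2}{\mu N}.$$
If all out-degrees are equal, then $p^*=x^*/N$ is PageRank itself.

*Proof.* Since $b_k^Tv=1$ for all $k$, we have $\gamma(p)\le\gamma_{\rm BM}\le1/\|v\|^2$.

The reverse bound is a Schur test. The matrix $R=\hat B^{-1}$ is nonnegative, $v=R^T\mathbf 1$, and $p^*=Rv/\|v\|^2$. In particular $p^*$ is a probability vector. For any $r$, put $g=\hat B^Tr$. Then $r=R^Tg$, so
$$r_i^2\le v_i\sum_kR_{ki}g_k^2 .$$
Summing over $i$ gives $\|r\|^2\le\|v\|^2\sum_kp_k^*g_k^2$, that is, $\gamma(p^*)\ge1/\|v\|^2$.

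Finally, $v\ge\sqrt\mu\,B^{-T}\mathbf 1=\sqrt\mu\,\mathbf 1/\beta$, with equality when the out-degrees are equal. This gives the remaining claims. ∎

The surfer's rate $\mu\beta^2/N$ thus exceeds both one-step rates by a factor of at least $\mu^2$. We next bound the actual errors from below.

**Proposition 3.** On every graph, the following hold.

(a) For every order and $\varepsilon\in(0,1)$, the inequality $\|r_t\|\le\varepsilon\|r_0\|$ requires
$$t\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\mu N}{\beta^2}.$$

(b) For independent sampling from any fixed law,
$$\mathbb E\|r_t\|^2\ge\Big(1-\frac{\beta^2}{\mu N}\Big)^{2t}\|r_0\|^2 .$$

(c) For the uniform sampling of [2],
$$\mathbb E\|x_t-x^*\|\ge\|x^*\|-\beta\sqrt t .$$

*Proof.* Let $\rho=\|r_t\|/\|y\|$. By (2), $\mu\sum_{i<t}\delta_i^2\le(1-\rho^2)\|y\|^2$.

(a) We have
$$(1-\rho)\|y\|^2\le y^T(r_0-r_t)=\beta^2\sum_{i<t}\delta_i\le\beta^2\|y\|\sqrt{t(1-\rho^2)/\mu}.$$
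Square this, and use $\|y\|^2=\beta^2N$ and $\rho\le\varepsilon$.

(b) Let $K=\sum_kp_kP_k$. Then $0\preceq K\preceq I$ and $\mathbb Er_t=(I-K)^ty$. Jensen's inequality, applied first to the expectation and then to the spectral decomposition of $K$, gives
$$\mathbb E\|r_t\|^2\ge y^T(I-K)^{2t}y\ge\Big(1-\frac{y^TKy}{\|y\|^2}\Big)^{2t}\|y\|^2 .$$
Moreover $y^TKy=\sum_kp_k\beta^4/\ell_k^2\le\beta^4/\mu$.

(c) By Cauchy–Schwarz,
$$x^{*T}x_t=\sum_{i<t}\delta_ix^*_{k_i}\le\|y\|\Big(\sum_{i<t}(x^*_{k_i})^2\Big)^{1/2}.$$
The last sum has mean $t\|x^*\|^2/N$, so $\mathbb E\,x^{*T}x_t\le\beta\sqrt t\,\|x^*\|$. Now use $\|x_t-x^*\|\ge\|x^*\|-x^{*T}x_t/\|x^*\|$. ∎

For $\alpha\ge1/2$, Proposition 1 halves the root mean square residual within $\lceil2.4N/\beta^2\rceil$ updates. By (a), every order needs more than $N/(3\beta^2)$ updates to halve the residual.

When $\alpha$ is close to one, the comparison extends to all accuracies and the surfer's exponent can be identified.

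**Proposition 4.** Fix a strongly connected graph, and let the constants in $O(\cdot)$ depend only on it. For all sufficiently small $\beta$ and all $t\ge0$:

(a) Algorithm 1 satisfies
$$\mathbb E\|r_t\|^2=(1+O(\beta))\exp\Big(-(2+O(\beta))\frac{\beta^2t}{N}\Big)\|r_0\|^2 .$$

(b) Every order satisfies
$$\|r_t\|^2\ge\exp\Big(-(4+O(\beta))\frac{\beta^2t}{\mu N}\Big)\|r_0\|^2 .$$

*Proof.* Write $r_t=a_t\mathbf 1/\sqrt N+u_t$ with $u_t\perp\mathbf 1$. We first show that, uniformly over all orders and all $t$,
$$a_t>0,\qquad \|u_t\|=O(\beta)\,a_t.\tag{5}$$
This step adapts the classical argument that successive projections on finitely many hyperplanes stay bounded [13], [14].

*Step 1: two uniform estimates.* By strong connectivity, $\ker(I-A)$ is spanned by a positive vector, and $\ker(I-A)^T$ is spanned by $\mathbf 1$. Hence at $\alpha=1$ every proper subset of the $b_k$ is linearly independent, and $\hat B^T$ is injective on $\mathbf 1^\perp$.

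For a proper subset $S$ of pages, let $\Pi_S$ be the orthogonal projector onto the span of $\{b_k\}_{k\in S}$. By continuity in $\alpha$, there is a constant $C$ such that, for small $\beta$, all $r$ and all $u\perp\mathbf 1$,
$$\|\Pi_Sr\|\le C\max_{k\in S}|b_k^Tr|,\qquad \|u\|\le C\max_k|b_k^Tu|.\tag{6}$$
Updates within $S$ act only on $\Pi_Sr$ and do not increase its norm. Any number of them therefore moves $r$ by at most $2\|\Pi_Sr\|$.

*Step 2: sweeps.* Cut the order into consecutive sweeps, each ending as soon as every page has appeared in it. The last sweep may never end. Let $U$ be the product of the matrices $I-P_k$ along a sweep, or along an initial part of one.

All factors of $U$, except possibly the last one applied, belong to a proper subset $S$. Since $b_k^T\mathbf 1=\beta/\ell_k$, Step 1 gives
$$U\mathbf 1=\mathbf 1+O(\beta),\qquad U^T\mathbf 1=\mathbf 1+O(\beta).\tag{7}$$

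Now apply a complete sweep to $u\perp\mathbf 1$, and put $\Delta^2=\|u\|^2-\|Uu\|^2$. Each step has length at most $\Delta$. If page $k$ first appears after the set $S$ has been used, then
$$|b_k^Tu|\le\Delta+2\|\Pi_Su\|\le\Delta+2C\max_{j\in S}|b_j^Tu| .$$
Induction over the $N$ first appearances gives $\max_k|b_k^Tu|=O(\Delta)$. By (6), $\|u\|=O(\Delta)$. Hence $\|Uu\|\le(1-c)\|u\|$, where $c>0$ depends only on the graph.

Suppose a sweep starts with $a>0$ and $\sigma=\|u\|/a\le1$. By (7), $a$ changes by a factor $1+O(\beta)$ during the sweep. The ratio $\|u\|/a$ stays below $\sigma+O(\beta)$, and it ends below $(1-c)\sigma+O(\beta)$. Initially $\sigma=0$, so induction over sweeps proves (5).

*Step 3: the surfer.* Let $W_t=\mathbf 1^Tr_t-\beta r_{t,k_t}$. By (5), $W_t=(1+O(\beta))\sqrt N\|r_t\|$. By (2) and (5),
$$W_{t+1}-W_t=\beta\,(r_{t+1,k_t}-r_{t+1,k_{t+1}})=O(\beta^2)W_t .$$
By (3),
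$$\mathbb E_t[W_{t+1}-W_t]=-\frac{\beta^2}{N}\mathbf 1^Tr_{t+1}=-(1+O(\beta))\frac{\beta^2}{N}W_t .$$
Therefore $\mathbb E_tW_{t+1}^2=(1-2\beta^2/N+O(\beta^3))W_t^2$, which proves (a).

*Step 4: arbitrary orders.* Let $\Phi_t=a_t^4/\|r_t\|^2$. Then $\Phi_t\le\|r_t\|^2$, with equality at $t=0$. Put $\eta=|\delta_t|/\|r_t\|\le1$. By (2) and (5),
$$\ln\frac{\Phi_{t+1}}{\Phi_t}\ge\mu\eta^2-(4+O(\beta))\frac{\beta\eta}{\sqrt N}\ge-(4+O(\beta))\frac{\beta^2}{\mu N},$$
where the last step minimizes over $\eta$. Summing over $t$ proves (b). ∎

Propositions 3(b) and 4 give the following decay exponents of the mean squared residual as $\alpha\to1$, in units of $\beta^2/N$.

| Order | Exponent |
|---|---|
| Any independent law | at most $2d/(d+1)$ |
| Random surfer | exactly $2$ |
| Any order, including best matching | at most $4d/(d+1)$ |

### E. Distributed implementation

The surfer is a token. Its holder performs (1), passes the token along a random outgoing link with probability $\alpha$, and otherwise discards it. Call the life of one token a *session*.

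Each page creates tokens at the rings of a unit-rate Poisson clock, so each new session starts at a uniform page. We treat sessions as instantaneous, as the exponential clock model does for single updates. Algorithm 1 then needs only outgoing links and two scalars per page, and no page needs to know $N$.

One may prefer to count communication, charging $N_k$ for an update of page $k$ and $1$ for a hop. For this cost, consider a *thinned* surfer, which updates a visited page $k$ only with probability $N_k^{-1/2}$. Let
$$h=B^{-T}\big(\sqrt{N_1},\dots,\sqrt{N_N}\big)^T .$$
Thus $h_i$ is the expected sum of $\sqrt{N_k}$ over the visits of a session started at $i$.

**Proposition 5.** Let each page $i$ start thinned sessions at rate $h_i$. From any initial residual, $\mathbb E\|r\|^2$ falls by a factor $e$ at expected cost at most $4\|h\|^2$. From the initial residual $h$, every order pays at least $\|h\|^2/3$ to halve $\|r\|$.

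*Proof.* Consider a session started at $i$ with residual $r$. On arrival at its $t$-th page $k_t$, let $Y_t$ be the residual of that page, and let $g_t$ be the inner product of the current residual with $B(:,k_t)$. Set $Y_t=g_t=0$ after the session ends.

If the update is skipped, the conditional mean of $Y_t-Y_{t+1}$ is $g_t$. If it is performed, that mean is $g_t/\ell_{k_t}^2$, by (2) and (3). The $Y_t$ are bounded and eventually zero, so telescoping gives
$$r_i^2\le\Big(\mathbb E\sum_t|g_t|\Big)^2\le h_i\,\mathbb E\sum_t\frac{g_t^2}{\sqrt{N_{k_t}}}.$$
Since $\ell_k^2\le2$, the session lowers $\|r\|^2$ by at least $r_i^2/(2h_i)$ on average. Its expected cost is at most $2h_i$. Hence $\mathbb E\|r\|^2$ decays at rate at least $1/2$, while cost accrues at mean rate at most $2\|h\|^2$.

For the lower bound, let $r_0=h$ and $\rho=\|r_t\|/\|h\|$. Then
$$(1-\rho)\|h\|^2\le h^T(r_0-r_t)=\sum_{j<t}\delta_j\sqrt{N_{k_j}}\le\|h\|\Big((1-\rho^2)\sum_{j<t}N_{k_j}\Big)^{1/2}.$$
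For $\rho\le1/2$ this gives $\sum_{j<t}N_{k_j}\ge\|h\|^2/3$. ∎

**Remark 3.** The rates need a third scalar per page and a preprocessing step, whose cost is not counted above. They solve $h_k=\sqrt{N_k}+\frac{\alpha}{N_k}\sum_{j\in\mathcal N_k}h_j$. Iterating this equation $n$ times from zero leaves an error of at most $\alpha^n\sqrt d/\beta$, while $h_k\ge1/\beta$. So $\lceil\beta^{-1}\ln(2\sqrt d)\rceil$ rounds give $h$ within a factor two, which changes only the constant.

## III. Illustrative example

The figures below are evaluations of the proved bounds; no simulation is involved. Let pages $2,\dots,N$ link only to page 1, and let page 1 link only to page 2. Take $\alpha=0.85$. Then $\mu=1.7225$ and
$$x_1^*=\frac{\beta+\alpha N}{1+\alpha},\qquad x_2^*=\beta+\alpha x_1^*,\qquad \|x^*\|^2\ge0.3636N^2 .$$

Consider the target $\mathbb E\|x_t-x^*\|\le\|x^*\|/2$. By Proposition 3(c), the algorithm of [2] needs more than $4N^2$ updates. By Proposition 1, the surfer needs at most $70N$.

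The independent law with the best one-step rate here is PageRank, with $\gamma(p^*)=\gamma_{\rm BM}\approx0.0131/N$. By Proposition 3(b), the true exponent of every independent law is below $0.027/N$. The surfer's exceeds $0.038/N$. On this graph the surfer therefore beats all independent laws already at the customary value of $\alpha$.

## IV. Discussions

Following the random surfer makes the MP algorithm converge in a number of updates linear in $N$ on every graph. The dependence between consecutive pages improves the guarantee, and no order shortens the residual halving time by more than a constant factor when $\alpha\ge1/2$.

Three questions remain open here: 1) whether a bound like Proposition 4(b) holds for a fixed $\alpha$, uniformly over graphs; 2) whether the rate survives when many sessions overlap in time; 3) whether some local order closes the remaining factor $2d/(d+1)$.

## V. Appendix – Self-tuned clocks for the push update

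The push update of [9] is (1) with $\delta_t=r_{t,k}$. We run it in continuous time $\tau$, starting from $x=y$ and $r=\alpha Ay$.

Let $z=x+r=y+\alpha Ax$. A push at page $k$ replaces $x_k$ by $z_k$. By induction, $x$ and $z$ are nondecreasing and $y\le x\le z\le x^*$.

Since $\|x^*-x\|_1=\mathbf 1^Tr/\beta$, unit-rate clocks make the mean $l_1$ error decay exactly as $e^{-\beta\tau}$ on every graph. They use $N$ pushes per unit time. We obtain at least the same exponent with fewer pushes by letting each page set its clock from its own estimate.

**Algorithm 2: Push with self-tuned clocks**

*Initialization:* Set $x=y$ and $r=\alpha Ay$.

*Iterations:* Page $k$ pushes at the instantaneous rate $\nu(x_k+r_k)$, where
$$\nu(z)=\frac{2(z+\beta)}{(1+\beta)(z+1)} .$$

*Return:* $x(\tau)$.

**Proposition 6.** Let $\theta=\alpha/(2+2\beta)$. The total rate of pushes in Algorithm 2 never exceeds
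$$N-\theta\sum_k\frac{(x_k^*-1)^2}{x_k^*+1}.\tag{8}$$
For all $\tau\ge0$,
$$\frac{\mathbb E\|x(\tau)-x^*\|_1^2}{N^2}\le2\Big(\ln\frac N\beta+\frac1\beta\Big)e^{-2\beta\tau/(1+\beta)}.\tag{9}$$
Moreover, $\limsup_{\tau\to\infty}\tau^{-1}\ln\mathbb E\|x(\tau)-x^*\|_1\le-\beta$.

The quantity (8) is below $N$ unless PageRank is uniform. On the graph of Section III it is at most $4\beta N+4$.

*Proof.* Since $\nu$ is increasing, the total rate is at most $\sum_k\nu(x_k^*)$. This equals (8), by $\sum_kx_k^*=N$ and the identity $(x-1)^2/(x+1)=x-3+4/(x+1)$.

*Proof of (9).* Define
$$D_k(s)=x_k^*\ln\frac{x_k^*}{s}-x_k^*+s,\qquad J_k(s)=\frac{x_k^*}{s}-1-\ln\frac{x_k^*}{s},$$
and let $\Psi=\sum_k(D_k+J_k)(x_k)$.

For every $w>0$ we have $D_j(x_j)\ge x_j^*\ln w-(w-1)x_j$. Take $w=x_k^*/z_k$ and sum over $j$ with weights $\alpha A_{kj}$:
$$\alpha\sum_jA_{kj}D_j(x_j)\ge(x_k^*-\beta)\ln w-(w-1)(z_k-\beta)=(D_k+\beta J_k)(z_k).$$
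Summing over $k$ and rearranging,
$$\sum_k\big[(D_k+\beta J_k)(x_k)-(D_k+\beta J_k)(z_k)\big]\ge\beta\Psi.\tag{10}$$

For any constant $c$, we have $-(D_k+cJ_k)'(s)=(x_k^*-s)(s+c)/s^2$. For $s\in[x_k,z_k]$, we have $s\le x_k^*$ and $s+\beta\le\frac{1+\beta}2\nu(z_k)(s+1)$. So the $k$-th term of (10) is at most $\frac{1+\beta}2\nu(z_k)$ times the decrease of $\Psi$ caused by a push at $k$. It follows that
$$\mathbb E\Psi(\tau)\le e^{-2\beta\tau/(1+\beta)}\Psi(0).$$

Finally, $\Psi(0)\le N(\ln(N/\beta)+1/\beta)$. Also $J_k\ge0$, and $D_k(s)\ge(x_k^*-s)^2/(2x_k^*)$ for $s\le x_k^*$. Hence $\|x-x^*\|_1^2\le2N\Psi$, which proves (9).

*The exponent.* Cohen's theorem [15] states that, for a matrix with nonnegative off-diagonal entries, the largest real part of an eigenvalue is a convex function of the diagonal. By Perron–Frobenius theory it is also nondecreasing in the diagonal.

This quantity is zero for $\beta I-B$, which has the positive left null vector $\mathbf 1$. It is also zero for $\beta\,\mathrm{diag}(1/x_k^*)-B$, which has the positive right null vector $x^*$.

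The function $1/\nu(z)$ is concave in $1/z$, and its tangent at $z=1$ gives $1/\nu(z)\le1-\theta+\theta/z$. So, with $H=\mathrm{diag}(1/\nu(x_k^*))$, all eigenvalues of $\beta H-B$ have nonpositive real part. For $0<\lambda<\beta$, the matrix $B-\lambda H$ therefore has a nonnegative inverse. The vector $\phi^T=\mathbf 1^T(B-\lambda H)^{-1}$ is positive and satisfies $\phi^TB\ge\lambda\phi^TH$.

Fix $\varepsilon\in(0,1)$. Let $\tau_0$ be the first time at which $\nu(z_k)\ge(1-\varepsilon)\nu(x_k^*)$ for all $k$. This property persists afterwards. Before $\tau_0$ the error is bounded away from zero, so (9) gives
$$\Pr(\tau_0>\tau)=O\big(e^{-2\beta\tau/(1+\beta)}\big).$$
In particular $\mathbb Ee^{\beta\tau_0}<\infty$.

The quantity $F=\phi^TH(x^*-x)$ is nonincreasing and comparable to $\|x^*-x\|_1$. After $\tau_0$, its drift is at most
$$-(1-\varepsilon)\phi^Tr=-(1-\varepsilon)\phi^TB(x^*-x)\le-(1-\varepsilon)\lambda F .$$
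Thus
$$\mathbb EF(\tau)\le F(0)\,e^{-(1-\varepsilon)\lambda\tau}\,\mathbb Ee^{\beta\tau_0}.$$
Take the exponent as $\tau\to\infty$, and then let $\varepsilon\to0$ and $\lambda\to\beta$. ∎

## References

[1] S. Brin and L. Page, "The anatomy of a large-scale hypertextual Web search engine," *Computer Networks and ISDN Systems*, 1998.

[2] L. Dai and N. M. Freris, "Fully distributed PageRank computation with exponential convergence," arXiv:1705.09927.

[3] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Processing*, 1993.

[4] L. Dai, M. Soltanalian and K. Pelckmans, "On the randomized Kaczmarz algorithm," arXiv:1402.2863.

[5] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," arXiv:1506.03296.

[6] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," arXiv:1506.00552.

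[7] R. M. Gower, D. Molitor, J. Moorman and D. Needell, "Adaptive sketch-and-project methods for solving linear systems," arXiv:1909.03604.

[8] T. Sun, Y. Sun, Y. Xu and W. Yin, "Markov chain block coordinate descent," *Computational Optimization and Applications*, 2020.

[9] A. Suzuki and H. Ishii, "Efficient PageRank computation via distributed algorithms with web clustering," arXiv:1907.09979.

[10] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," arXiv:2209.03757.

[11] L. Baird, "Residual algorithms: reinforcement learning with function approximation," *ICML*, 1995.

[12] R. Schapire and M. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Machine Learning*, 1996.

[13] R. Aharoni, P. Duchet and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, 1984.

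[14] R. Meshulam, "On products of projections," *Discrete Mathematics*, 1996.

[15] J. E. Cohen, "Convexity of the dominant eigenvalue of an essentially nonnegative matrix," *Proc. Amer. Math. Soc.*, 1981.
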